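# How Much Better Is Deep Than Shallow? An Exact Law for Typical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a typical deep network can be approximated with fewer layers. Let $f$ have $L$ hidden layers of width $d$, Gaussian weights and Gaussian inputs. Consider smooth networks with $\ell$ hidden layers, arbitrary widths, and spectral norms at most a small power of $d$. We prove that their least squared error converges, as $d\to\infty$, to the probability that an explicit Galton–Watson tree has a path through $2\ell$ forks. This limit is positive exactly when $\ell<L$. As $L$ grows, the depth needed to reproduce $f$ is bounded in the ordered phase, about $7.08\log L$ for the ReLU, and linear in $L$ in the chaotic phase. We also prove lower bounds for networks with polynomially large weights and controlled pre-activations, and nearly matching bounds for one hidden layer with unrestricted weights.

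## 1 Introduction

One can ask two questions about the approximation power of depth. The first is whether *some* function computed by a small deep network is hard for shallower networks. The second is whether *most* such functions are hard, and by how much. Bengio and LeCun (2007) claimed that most are, and Mhaskar, Liao and Poggio (2016) took up that claim in their theory of compositional functions. The separations proved since then mainly answer the first question, through functions designed for the purpose.

This paper addresses the second question. We measure "most" by the distribution with which networks are initialized in practice. The argument has four steps.

- A random network is a sum of asymptotically orthogonal compositional functions, one for each tree. The squared norm of a component is the probability of its tree under a branching process.
- A smooth network with $\ell$ hidden layers and controlled spectral norms can reproduce a component if no path in its tree has $2\ell$ forks. Otherwise it cannot even correlate with that component, whatever its width. This gives the exact limiting error for every pair of depths (Theorem 1).
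- A separation between adjacent depths survives polynomially large weights, provided the pre-activations stay under control (Theorem 2). Against one hidden layer, no restriction on weights or activation is needed (Theorem 3).
- The exact law gives sharp thresholds. In particular, a very deep random ReLU network can be compressed to logarithmic depth, and no further (Theorem 4).

## 2 Previous work

Mhaskar, Liao and Poggio (2016) proved upper bounds for deep networks that match the tree structure of the target. Exponential lower bounds for one hidden layer were obtained by Eldan and Shamir (2016) and Daniely (2017), and for Gaussian inputs by Bortolotto, Ganacim and Oliveira (2026). Parkinson et al. (2024) separate one from two hidden layers under norm constraints. Bruna (2026) and Dogariu and Bruna (2026) obtain lower bounds for shallow networks from the ranks of Hermite tensors of compositions. Theorem 3 uses a related rank argument.

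Less is known when both networks are deep. Telgarsky (2016) separates widely different depths, and Safran (2026) separates all adjacent depths. Both allow unrestricted ReLU networks, and both use constructed targets with an exponentially large Lipschitz constant or domain. Vardi and Shamir (2020) show that, with three or more hidden layers, removing the exponential scale would solve open problems on threshold circuits. Some restriction on the approximating networks is therefore to be expected. For regular activations and spectral norms at most a small power of $d$, Ren, Wang and Lee (2026) separate constant from logarithmic depth using an explicit Boolean function. Under assumptions of the same kind, Theorem 1 treats all pairs of fixed depths, applies to typical targets, and identifies the optimal error.

Daniely, Srebro and Vardi (2023) show that random networks are approximated to any fixed accuracy by polynomials of bounded degree. The covariance recursion and the ordered and chaotic phases are studied by Daniely, Frostig and Singer (2016) and Poole et al. (2016). Liang and Tran-Bach (2020) identify the degree distribution of the limiting kernel with the population size of a branching process, and Di Lillo et al. (2024) classify networks by their degree distributions. We use the same process, but depth turns out to depend on the shape of its genealogy. Asymptotically orthogonal tree expansions also appear in the analysis of iterative algorithms (Jones and Pesenti, 2024).

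## 3 Random compositional functions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, put $\|\cdot\|=\|\cdot\|_2$, and write $|\cdot|$ for the Euclidean norm of a vector or tensor. Logarithms are natural. Constants $c,C>0$ do not depend on $d$. *With high probability* means with probability tending to one as $d\to\infty$.

Let $\sigma$ be Lipschitz and not affine, with $\mathbb E\sigma(\xi)^2=1$ for $\xi\sim N(0,1)$. The ReLU is $\sigma(t)=\sqrt2\,t_+$. Let $W^1,\dots,W^L\in\mathbb R^{d\times d}$ and $W^{L+1}\in\mathbb R^{1\times d}$ have independent $N(0,1/d)$ entries, and set
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f=z^{L+1}.$$
The norms $\|W^l\|_{\rm op}$ have bounded moments and are at most $3$ outside an event of probability $Ce^{-cd}$. So $f$ is $O(1)$-Lipschitz with high probability. For this and the other standard concentration bounds, see Vershynin (2018).

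We call an activation *smooth* if it is $C^\infty$, is not affine, and has bounded derivatives of every positive order. Examples are tanh, softplus, GELU and the Gaussian. The target activation $\sigma$ need not be smooth.

Let $p_j$ be the square of the $j$-th coefficient of $\sigma$ in the orthonormal Hermite basis, and let $\varphi(s)=\sum_jp_js^j$. Then $\sum_j p_j=1$, and infinitely many $p_j$ are positive. If standard Gaussians $\xi,\xi'$ have correlation $s$, then $\mathbb E\sigma(\xi)\sigma(\xi')=\varphi(s)$. For smooth $\sigma$, also $\mathbb E\sigma^{(j)}(\xi)\sigma^{(j)}(\xi')=\varphi^{(j)}(s)$.

Suppose $x,x'\sim\gamma$ are jointly Gaussian with cross-covariance $sI$. Bernstein's inequality, applied one layer at a time, gives for each $\eta>0$
$$\mathbb P\big(\,|h^l(x)\cdot h^l(x')/d-\varphi^{\circ l}(s)|>\eta\,\big)\le Ce^{-cd}.\tag{1}$$

Run a Galton–Watson process with offspring law $(p_j)$ for $L$ generations. Let $Z_L$ be the size of the last generation, and put $\rho_l=\mathbb P(Z_l=0)=\varphi^{\circ l}(0)$. The *reduced tree* $\tau_L$ consists of generation $L$, whose members are its leaves, together with their ancestors.

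**Definition 1.** The *skeleton* of a tree is the union of the paths between its leaves, with vertices of degree two suppressed. The inner vertices of the skeleton are *forks*. We write $D(\tau)$ for the largest number of forks on a path. We put $D_L=D(\tau_L)$, with $D_L=0$ if $Z_L\le2$.

## 4 Main results

The degree of approximation from a class $V$ is $\mathsf{dist}(f,V)=\inf_{g\in V}\|f-g\|$. In particular, $g$ may depend on all the weights of $f$. We fix a smooth activation $\psi$ for the approximating networks.

### 4.1 The exact value of depth

Let $\mathcal N_\ell(B)$ be the set of networks with activation $\psi$ and at most $\ell$ hidden layers in which every weight matrix, including the output row, has operator norm at most $B$. Widths and biases are arbitrary.

**Theorem 1.** *Let $L,\ell\ge1$ and $0<\delta<1/(10\ell^2)$. As $d\to\infty$, in probability,*
$$\mathsf{dist}\big(f,\mathcal N_\ell(d^\delta)\big)^2\to\mathbb P(D_L\ge2\ell),\qquad \operatorname{Var}_\gamma f\to\mathbb P(Z_L>0).$$
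*The first limit is attained by networks of width at most $d^{1+\delta}$.*

Always $D_L\le2L-1$, with equality for a complete $j$-ary tree with $j\ge3$. Hence the limiting error is positive exactly when $\ell<L$. If $\sigma=\psi$, then $f\in\mathcal N_L(3)$ with high probability. So for most networks, unlimited width and polynomially larger norms together fail to compensate for one missing layer.

The proof occupies the next two subsections.

### 4.2 The tree expansion

**Reduction to smooth targets.** Convolve $\sigma$ with a Gaussian of variance $\eta^2$ and renormalize. The resulting smooth activations $\sigma_\eta$ are uniformly Lipschitz and satisfy $|\sigma_\eta(t)-\sigma(t)|\le C\eta(1+|t|)$. Use the same weights for both networks. Induction on the layers gives $\mathbb E|h^l-h^l_\eta|^2\le C\eta^2d$, so $\mathbb E\|f-f_\eta\|^2\le C\eta^2$ uniformly in $d$. The offspring laws converge in total variation as $\eta\to0$, and so do the laws of $\tau_L$. It therefore suffices to prove Theorem 1 for smooth $\sigma$, which we now assume.

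**Tree tensors.** Take a finite tree with at least two leaves. Give each vertex a finite index set, each edge a matrix $M_e$, and each inner vertex a weight vector $w_v$. The associated *tree tensor* has one index for each leaf:
$$T=\sum_{\text{inner indices}}\ \prod_{e=\{u,v\}}M_e(i_u,i_v)\prod_{v\text{ inner}}w_v(i_v).$$
Splitting the leaves into two nonempty sets turns $T$ into a matrix, called a *flattening*. The following argument is that of Mingo and Speicher (2012).

**Lemma 1.** *Every flattening of $T$ has operator norm at most $\prod_e\|M_e\|_{\rm op}\prod_v\|w_v\|_\infty$.*

*Proof.* Call the two sets inputs and outputs. Orient a path from an input to an output. Join the other leaves one at a time to the oriented part, directing each new path away from an input leaf or towards an output leaf. Every inner vertex now has $a\ge1$ incoming and $b\ge1$ outgoing edges. It acts by $e_i^{\otimes a}\mapsto w_v(i)e_i^{\otimes b}$ and annihilates the other basis vectors, so its norm is $\|w_v\|_\infty$. The flattening is a composition of these maps and the edge matrices, tensored with identities. $\square$

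For $K\ge 1$, call $T$ *$K$-flat* if:

- all index sets have size $d$ and all inner vertices have degree at least three;
- all $\|M_e\|_{\rm op}$ and $\|w_v\|_\infty$ are at most $K$;
- the matrices joining two inner vertices have entries at most $K/\sqrt d$ in absolute value.

A *branch* is one of the two components left by removing an edge. Its *top* is the endpoint it contains, and it is *attached* to the other endpoint. Given a colouring of the leaves, a branch is *mixed* if it contains at least two colours.

**Lemma 2.** *Let $T$ be $K$-flat. Let $U=\bigotimes_aU_a$, where $U_a$ is a tensor on the leaves of colour $a$.*

*(a) If both branches of some edge are mixed, then $|\langle T,U\rangle|\le K^Cd^{-1/2}|U|$.*

*(b) If $q\ge3$ branches attached to one vertex are mixed, then $|\langle T,U\rangle|\le K^Cd^{-(q-2)/2}|U|$.*

*Here $C$ depends only on the tree.*

*Proof.* Put $q=2$ in (a). Inside each given branch choose a minimal mixed branch, and call the tops $v_1,\dots,v_q$. The sub-branches attached to $v_s$ are monochromatic, and at least two colours occur among them. Cut them all off. This leaves a tree tensor $S$ in which the $v_s$ are leaves. Let $S(i)$ be its slice with their indices fixed to $i=(i_1,\dots,i_q)$.

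Contract each removed sub-branch, with its connecting edge, into the tensor $U_a$ of its colour. This gives tensors $U_a'(i)$ on the remaining leaves, and
$$\langle T,U\rangle=\sum_i\prod_sw_{v_s}(i_s)\,\Big\langle S(i),\bigotimes_aU'_a(i)\Big\rangle.$$
The tensor $U'_a(i)$ depends only on those $i_s$ for which colour $a$ occurs below $v_s$. By Lemma 1, the sum of $|U_a'(i)|^2$ over these indices is at most $K^C|U_a|^2$. Each $i_s$ occurs in at least two factors. Applying Cauchy–Schwarz to one index at a time therefore gives
$$\sum_i\prod_a|U_a'(i)|\le K^C|U|.$$

It remains to bound $|S(i)|$. In (a), if $v_1$ and $v_2$ are adjacent, then $S(i)$ is a single entry of size at most $K/\sqrt d$. Otherwise delete $v_2$ and multiply the weight of its neighbour by row $i_2$ of the connecting matrix. Lemma 1, applied between $v_1$ and the other leaves, gives $|S(i)|\le K^Cd^{-1/2}$.

In (b), delete $v_3,\dots,v_q$ in the same way. No inner vertex becomes a leaf: the common vertex keeps its edges towards $v_1$ and $v_2$, and any other vertex loses at most one edge. Each deletion gains a factor $d^{-1/2}$. $\square$

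**Derivatives of a network.** For a finite set $A$, an *$A$-tree of height $l$* is a rooted tree whose leaves are labelled bijectively by $A$ and lie at distance $l$ from the root. Leaves have height $0$.

Given such a tree $\tau$, add an output leaf above the root, at height $l+1$. Put $W^m$ on the edges between heights $m$ and $m-1$. Put the weight $\sigma^{(j)}(z^m(x))$ on each inner vertex of height $m$ with $j$ children. Let $X_\tau(i;x)$ be the resulting tree tensor with output index $i$. By the chain rule,
$$\nabla^Az_i^{l+1}(x)=\sum_\tau X_\tau(i;x),\tag{2}$$
where $\nabla^A$ is the derivative of order $|A|$ with indices labelled by $A$. The same formula holds for any smooth network.

For $A=\{1,\dots,r\}$ and $l=L$, put
$$T_\tau(x)=X_\tau(1;x),\qquad H_\tau=\mathbb E_xT_\tau(x).$$
By Lemma 1, $|T_\tau(x)|$ has bounded moments. Let $P(\tau)$ be the probability that $\tau_L$, with its leaves labelled in uniformly random order, equals $\tau$.

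**Lemma 3.** *(a) Let $|A|\ge2$. Outside an event of probability $Ce^{-c\log^2d}$ in $(W,x)$, every $\sqrt d\,X_\tau(i;x)$ is a $(\log d)^C$-flat tensor on the skeleton of $\tau$.*

*(b) For trees of height $L$ with $r\ge1$ leaves, $\langle H_\tau,H_{\tau'}\rangle/r!\to\mathbf 1_{\tau=\tau'}P(\tau)$ in $L^1$.*

*Proof.* (a) Let $J^{m,n}=\partial z^m/\partial h^n$ for $m>n$. On the event that all $\|W^l\|_{\rm op}\le3$, these matrices have bounded operator norm. Suppose a vector $y$ is determined by $x,W^1,\dots,W^{m-1}$. Then $J^{m,n}y=W^my'$, where $y'$ is independent of $W^m$ and $|y'|\le C|y|$ on that event. So, outside an event of the stated probability,
$$\|J^{m,n}y\|_\infty\le C|y|\log d/\sqrt d,\tag{3}$$
simultaneously for polynomially many prescribed $y$. In particular, this bounds all entries of $J^{m,n}$.

Every chain of vertices with one child contracts to some $J^{m,n}$. Let $v$ be the highest vertex with at least two children, and let $m$ be its height. The chain above $v$ multiplies its weight by row $i$ of $J^{l+1,m}$. This row absorbs the factor $\sqrt d$, which proves the claim if $v$ has at least three children.

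If $v$ has two children, suppressing it produces the edge matrix
$$\sqrt d\,(J^{m,n})^\top\operatorname{diag}\big(J^{l+1,m}_{i,\cdot}\odot\sigma''(z^m)\big)J^{m,n'},$$
where $\odot$ is the entrywise product. Its operator norm is $O(\log d)$. Its $(a,b)$ entry is $\sqrt d\,(J^{l+1,m}y)_i$ with
$$y=\sigma''(z^m)\odot J^{m,n}e_a\odot J^{m,n'}e_b.$$
Since $|y|\le C\log d/\sqrt d$, (3) bounds this entry by $C\log^2d/\sqrt d$.

(b) Let $\omega(\tau)=\prod_v\varphi^{(j_v)}(\rho_{m_v-1})$, where $v$ runs over the vertices of height $m_v\ge1$ and $j_v$ is the number of children. For independent $x,x'$, we show by induction on the height $l$ that
$$\max_i\big|\langle X_\tau(i;x),X_{\tau'}(i;x')\rangle-\mathbf 1_{\tau=\tau'}\omega(\tau)\big|\to0\quad\text{in probability}.\tag{4}$$
For $l=0$ the inner product is the squared norm of a row of $W^1$.

For $l\ge1$, let $\tau^1,\dots,\tau^j$ be the subtrees below the root. Then
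$$X_\tau(i;x)=\sum_nW^{l+1}_{in}Y_\tau(n;x),\qquad Y_\tau(n;x)=\sigma^{(j)}(z_n^l(x))\bigotimes_aX_{\tau^a}(n;x).$$
The matrix $\Gamma_{nn'}=\langle Y_\tau(n;x),Y_{\tau'}(n';x')\rangle$ is independent of $W^{l+1}$. By Lemma 1 it has bounded operator norm with high probability. The Hanson–Wright inequality shows that the inner product in (4) is $\operatorname{tr}\Gamma/d+o(1)$, uniformly in $i$.

If the two roots induce the same partition of $A$, then $\Gamma_{nn}$ factors over its blocks. By (1) and the law of large numbers, the average of $\sigma^{(j)}(z_n^l(x))\sigma^{(j)}(z_n^l(x'))$ tends to $\varphi^{(j)}(\rho_{l-1})$. The induction hypothesis gives (4).

Otherwise, a block $A'$ of one partition cuts a block of the other. Flatten between $A'$ and $A\setminus A'$. One of the two tensors $Y$ has rank one and bounded norm. By (a) and Lemma 1, the other has operator norm at most $d^{-1/2}(\log d)^C$. Thus $\max_n|\Gamma_{nn}|\to0$, and (4) follows again.

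Bounded moments allow us to average (4) over $x,x'$. Finally, an individual with $m$ generations remaining has exactly $j$ children with descendants in the last generation with probability $\varphi^{(j)}(\rho_{m-1})(1-\rho_{m-1})^j/j!$. Hence an ordered reduced tree has probability $\omega(\tau)/\prod_vj_v!$. A labelled tree has $\prod_vj_v!$ orderings, so $P(\tau)=\omega(\tau)/r!$. $\square$

Let $\Pi_r$ be the projection onto Hermite degree $r$. For a tensor $H$ of order $r$, put $I(H)=\Pi_r\langle H,x^{\otimes r}\rangle/r!$. The standard Hermite identities are
$$\|I(H)\|^2\le|H|^2/r!,\qquad\langle I(H),g\rangle=\langle H,\mathbb E\nabla^rg\rangle/r!,\qquad\Pi_rg=I(\mathbb E\nabla^rg).$$
Thus $f=\mathbb E_xf+\sum_\tau I(H_\tau)$. By Lemma 3, $\|\Pi_rf\|^2\to\mathbb P(Z_L=r)$ in $L^1$ for $r\ge1$. By (1), $\mathbb E\operatorname{Var}_\gamma f\to1-\rho_L$. Consequently
$$\mathbb E\|\Pi_{>R}f\|^2\to\mathbb P(Z_L>R),\tag{5}$$
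and the assertion about the variance in Theorem 1 follows.

For a finite family $\mathcal F$ of trees, the function $F=\sum_{\tau\in\mathcal F}I(H_\tau)$ satisfies $\langle F,f\rangle=P(\mathcal F)+o(1)$ and $\|F\|^2\le P(\mathcal F)+o(1)$. By Cauchy–Schwarz, for any class $V$ and with limits in probability,
$$\max_{\tau\in\mathcal F}\sup_{g\in V}|\langle I(H_\tau),g\rangle|\to0\quad\Longrightarrow\quad\mathsf{dist}(f,V)^2\ge P(\mathcal F)-o(1).\tag{6}$$

### 4.3 Proof of Theorem 1

Both bounds use the following way of evaluating a $(\log d)^C$-flat tensor. Let $\beta$ be a branch with connecting matrix $M$. If $\beta$ is a leaf, put $\zeta_\beta(y)=My$. Otherwise, let its top have weight $w$ and sub-branches $\beta_1,\dots,\beta_j$, and put
$$\zeta_\beta=M(w\odot\zeta_{\beta_1}\odot\dots\odot\zeta_{\beta_j})-\mathbb E_y\,M(w\odot\zeta_{\beta_1}\odot\dots\odot\zeta_{\beta_j}).$$
If $\beta$ has $n$ leaves, then $\zeta_\beta$ is a polynomial of degree at most $n$. Its homogeneous part of degree $n$ is the contraction of the branch with $y$ at every leaf. For every fixed $p$,
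$$\big\|\max_i|\zeta_{\beta,i}|\big\|_p+\big\|\,\|\nabla\zeta_\beta\|_{\rm op}\big\|_p\le d^{o(1)}.\tag{7}$$
This follows by induction. The product rule and Hölder's inequality give the bound on the gradient. The Gaussian Poincaré inequality $\|u-\mathbb Eu\|_p\le C_p\|\,|\nabla u|\,\|_p$ (Pisier, 1986) then bounds each coordinate. Taking the maximum costs $d^{1/p'}$ with $p'$ arbitrarily large.

We also use a consequence of Mehler's formula. For each $n$ there are constants $c_s$ such that every polynomial $Q$ of degree at most $n$ satisfies
$$\Pi_nQ(y)=\sum_{s=0}^nc_s\,\mathbb E_{y'\sim\gamma}Q\big(2^{-s}y+\sqrt{1-4^{-s}}\,y'\big).\tag{8}$$
Indeed, the $s$-th average multiplies $\Pi_jQ$ by $2^{-sj}$, so the $c_s$ solve a Vandermonde system.

**Lower bound.** Let $B=d^\delta$ and $g\in\mathcal N_\ell(B)$. Fix $\tau$ with $r$ leaves and $D(\tau)\ge2\ell$. Suppose $(W,x)$ satisfies Lemma 3(a).

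*Step 1: keep only $2\ell+2$ leaves.* Choose $2\ell$ consecutive forks on a path. At each of the two end forks, choose one leaf from each of two outward branches. At every other chosen fork, choose one leaf from a side branch. Let $A$ be this set of $2\ell+2$ leaves.

Contract $\sqrt d\,T_\tau(x)$ with $y$ at all leaves outside $A$, apply $\Pi_{r-|A|}$ entrywise, and call the result $G(y)$. Gaussian integration by parts gives
$$\sqrt d\,\langle T_\tau(x),\mathbb E\nabla^rg\rangle=\mathbb E_y\langle G(y),\nabla^Ag(y)\rangle.\tag{9}$$

Define $\widetilde G(y)$ from $\sqrt d\,T_\tau(x)$ by deleting each maximal branch $\beta$ that misses $A$, and multiplying the weight at its point of attachment by $\zeta_\beta(y)$. Then $G=\Pi_{r-|A|}\widetilde G$. Suppress the vertices of degree two in $\widetilde G$. The remaining inner vertices are the chosen forks, and the edges between them are unchanged. So $\widetilde G(y)$ is $K(y)$-flat, and by (7) all moments of $K$ are $d^{o(1)}$.

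We claim that for all $y,y''$,
$$|\langle\widetilde G(y''),\nabla^Ag(y)\rangle|\le CK(y'')^CB^{|A|\ell+1}.\tag{10}$$

*Step 2: find a split that $g$ lacks.* By (2), $\nabla^Ag(y)$ is a sum of boundedly many tree tensors $X_\varsigma$, indexed by $A$-trees $\varsigma$ of height at most $\ell$. Fix one of them.

The tree of $\widetilde G$ has a path of $2\ell+1$ edges between two leaves. These edges give $2\ell+1$ distinct splits of $A$ separating the two leaves. In $\varsigma$ the same leaves are at distance at most $2\ell$. So one of these splits, say $A'\mid A''$, comes from no edge of $\varsigma$.

The subtrees of $\varsigma$ spanned by $A'$ and by $A''$ must then meet, at some inner vertex $v$. Colour the leaves by the components of $\varsigma-v$. Each of $A'$ and $A''$ receives at least two colours, so Lemma 2(a) applies to $\widetilde G$.

*Step 3: sum over the neurons at $v$.* Fixing the index at $v$ gives
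$$X_\varsigma=\sum_iw_v(i)\,U_0(i)\otimes U_1(i)\otimes\dots\otimes U_j(i).$$
Here $U_1,\dots,U_j$ come from the children of $v$. The factor $U_0$ comes from the part containing the output leaf, and may be a scalar. Let $K_a$ be the bound of Lemma 1 for the $a$-th part.

- Flattening at $v$ gives $|U_a(i)|\le K_a$.
- Flattening at the output leaf, of dimension one, gives $\sum_i|U_0(i)|^2\le K_0^2$.
- Flattening at an input leaf, of dimension $d$, gives $\sum_i|U_1(i)|^2\le dK_1^2$.

There are at most $|A|\ell+1$ edges in all. Therefore, whatever the width of $g$,
$$\sum_i\prod_a|U_a(i)|\le\sqrt d\prod_aK_a\le C\sqrt d\,B^{|A|\ell+1}.$$
Applying Lemma 2(a) to each term proves (10).

Since $|A|\ell+1\le5\ell^2$, equations (8)–(10) give
$$|\langle T_\tau(x),\mathbb E\nabla^rg\rangle|\le d^{-1/2+5\ell^2\delta+o(1)}\to0,$$
uniformly in $g$. The exceptional event of Lemma 3(a) contributes $o(1)$ in expectation, because $|\mathbb E\nabla^rg|\le d^C$ by Lemma 1. Thus (6) applies to every finite family of trees with $D\ge2\ell$. Exhausting these trees proves the lower bound.

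**Upper bound.** Fix $R\ge1$. In the expansion of $\Pi_{\le R}f$, the sum of the terms with $D(\tau)\ge2\ell$ has squared norm at most $\mathbb P(D_L\ge2\ell)+o(1)$. The constant term is an output bias. By (5), and since $R$ is arbitrary, it suffices to approximate each remaining $I(H_\tau)$ within $o(1)$.

So let $\tau$ have $r\le R$ leaves and $D(\tau)<2\ell$. Put $\eta=\delta/(R+2)$ and $N=\lceil d^\eta\rceil$.

*Step 1: replace $H_\tau$ by tree tensors.* For independent $x_1,\dots,x_N\sim\gamma$,
$$\mathbb E\Big|H_\tau-\frac1N\sum_nT_\tau(x_n)\Big|^2\le C/N.$$
With high probability we can therefore fix points for which this error is $o(1)$ and Lemma 3(a) holds at every point. Let $T=T_\tau(x_n)$ be one of the resulting tensors.

*Step 2: move the root to the centre.* If $r\ge3$, there is a fork $v$ such that every path from $v$ to a leaf contains at most $\ell$ forks. If $r=2$, create $v$ by subdividing the only edge, using unit weights and an identity matrix. Let $Q$ be the polynomial
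$$d^{-1/2}\sum_iw_v(i)\prod_{\beta\text{ attached to }v}\zeta_{\beta,i}(y)$$
minus its mean. If $r=1$, let $Q(y)=T\cdot y$. In every case $\Pi_rQ=r!\,I(T)$. By (7) and the Poincaré inequality, $\|Q\|\le d^{o(1)}$.

The polynomial $Q$ is computed by $\ell$ layers of product gates. An inner vertex at distance $s$ from $v$ occupies $d$ gates in layer $\ell-s$. Gates with a single factor carry the input forward.

*Step 3: replace products by neurons.* By polarization, a product of $j$ numbers is a fixed combination of $j$-th powers of their signed sums. Choose $b$ with $\psi^{(j)}(b)\ne0$. For every $J>j$, Taylor's theorem and a Vandermonde system give constants $a_s$ such that
$$t^j=\lambda^{-j}\sum_{s=0}^{J-1}a_s\psi(b+s\lambda t)+O(\lambda^{J-j}|t|^J).$$
Use this in every gate, with $\lambda=d^{-\eta}$.

By (7) and Hölder's inequality, a layer magnifies the moments of the largest coordinate error by at most $d^{1/2+o(1)}$. For large enough fixed $J$ we obtain a network $\widetilde Q$ of width $O(d)$ with $\|Q-\widetilde Q\|\le1/d$. Each of its weight matrices has boundedly many blocks, all of norm at most $d^{R\eta+o(1)}$.

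*Step 4: extract the top degree.* In (8), replace $Q$ by $\widetilde Q$, and replace the expectation by an average over $N$ samples of $y'$. The samples enter only as biases. For some choice of them, the error is at most $C(\|Q\|/\sqrt N+1/d)=o(1)$.

Finally, place all these networks side by side. There are $O(N^2)$ of them. The width is $O(d^{1+2\eta})\le d^{1+\delta}$, and the operator norms are at most $d^{(R+1)\eta+o(1)}\le d^\delta$. $\square$

### 4.4 Networks with large weights

Can much larger weights replace a layer? Let $\mathcal M_\ell(k,p,\delta)$ consist of the networks with activation $\psi$ and at most $\ell$ hidden layers such that:

- all widths, and all weights in absolute value, are at most $d^k$;
- every hidden pre-activation $z$ satisfies $\|z-\mathbb Ez\|_p\le d^\delta$.

For large $d$, the second condition holds whenever the pre-activations are $d^{\delta/2}$-Lipschitz.

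Define the *$q$-rank* in a rooted tree as follows. Every vertex has rank at least $0$. A vertex has rank at least $n$ if it, or one of its descendants, has $q$ or more children of rank at least $n-1$. Let $\operatorname{rk}_q(\tau)$ be the rank of the root, and $0$ for the empty tree.

**Theorem 2.** *Let $k,\ell,L\ge1$ be integers and put $q=4k\ell+4$. For every $\epsilon>0$ there are $p<\infty$ and $\delta>0$ such that, with high probability,*
$$\mathsf{dist}\big(f,\mathcal M_\ell(k,p,\delta)\big)^2\ge\mathbb P\big(\operatorname{rk}_q(\tau_L)>\ell\big)-\epsilon.$$
*The probability on the right is positive whenever $\ell<L$.*

*Proof.* A complete $j$-ary tree with $j\ge q$ has rank $L$, which gives the last assertion. Choose a finite family of trees of rank greater than $\ell$ that carries all but $\epsilon/2$ of their probability. Our $p$ and $\delta$ will depend only on $k$, $\ell$ and this family. We may therefore again take $\sigma$ smooth.

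*Step 1: moments control derivatives.* Put
$$\mathcal D^ju(x,y)=\partial_\theta^j\,u(x\cos\theta+y\sin\theta)\big|_{\theta=0}.$$
We claim that for any $n$, $p'\ge2$ and $\eta>0$, suitable $p,\delta$ ensure
$$\|\mathcal D^jz\|_{p'}\le d^\eta\qquad(1\le j\le n)$$
for all hidden pre-activations and large $d$. The norm is taken over independent $x,y\sim\gamma$.

In the first layer, $\mathcal D^jz$ has the law of $z-\mathbb Ez$. For a later layer, apply the claim to the preceding one with parameters $(R,Rp',1/R)$. The chain rule and Hölder's inequality give $\|\mathcal D^Rz\|_{p'}\le Cd^{2k+1}$.

The Landau–Kolmogorov inequality on the line states that
$$\|u^{(j)}\|_\infty\le C\|u\|_\infty^{1-j/R}\|u^{(R)}\|_\infty^{j/R}.$$
Apply it to $\theta\mapsto\mathbb E[G(x,y)\,(z-\mathbb Ez)(x\cos\theta+y\sin\theta)]$, for $G$ in the unit ball of the dual of $L^{p'}$. By rotation invariance,
$$\|\mathcal D^jz\|_{p'}\le Cd^{\delta+(2k+1)n/R}.$$
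Taking $R$ large and $\delta$ small proves the claim.

The leading term of $\mathcal D^jz(x,y)$ in $y$ is $\langle\nabla^jz(x),y^{\otimes j}\rangle$. Hence $|\nabla^jz(x)|\le\|\mathcal D^jz(x,\cdot)\|_2$. For any fixed $r$, we can thus arrange
$$\mathbb E_y\prod_a|\nabla^{A_a}z_a(y)|\le d\tag{11}$$
for every partition $(A_a)$ of $\{1,\dots,r\}$ and all hidden pre-activations $z_a$.

*Step 2: expand one factor at a time.* Let $\tau$ have $r$ leaves and rank greater than $\ell$. Call a factor $\nabla^Az$, with $z$ in layer $m$, *active* if $A$ contains all leaves below some vertex of $\tau$ of rank at least $m$. Counting the output as a layer, $\nabla^rg$ is active. An active factor with $m=1$ vanishes, since $z$ is affine and $|A|\ge2$.

For an active factor with $m\ge2$, choose a vertex $v$ whose leaves lie in $A$ and which has $q$ children of rank at least $m-1$. Write $z=b+\sum_ia_i\psi(z_i)$ and expand:
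$$\nabla^Az=\sum_ia_i\sum_{\text{partitions }\mathcal P\text{ of }A}\psi^{(|\mathcal P|)}(z_i)\bigotimes_{A'\in\mathcal P}\nabla^{A'}z_i.$$
If each of the $q$ subtrees meets at least two blocks of $\mathcal P$, stop expanding that term. Otherwise one subtree lies within a block. The corresponding factor is active in layer $m-1$, and we expand it next.

After at most $\ell$ rounds, $\nabla^rg(y)$ is a combination of product tensors as in (11), with coefficients bounded by numbers summing to $Cd^{2k\ell}$. Each product tensor satisfies the hypothesis of Lemma 2(b) on the skeleton of $\tau$. On the event of Lemma 3(a),
$$|\langle T_\tau(x),\mathbb E\nabla^rg\rangle|\le d^{2k\ell+1-(q-1)/2+o(1)}=d^{-1/2+o(1)}.$$
The exceptional event is negligible as before, and (6) finishes the proof. $\square$

### 4.5 Deep and shallow ReLU networks

For one hidden layer, all restrictions on the weights can be removed. Let $\mathcal S_m$ be the set of sums of $m$ ridge functions $\psi_i(v_i\cdot x)\in L^2(\gamma)$, with arbitrary $\psi_i$ and $v_i$.

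**Theorem 3.** *Let $\sigma$ be the ReLU and $L\ge2$. There are $c,C>0$, depending only on $L$, such that for $d<m\le e^{cd}$,*
$$\mathsf{dist}(f,\mathcal S_m)\ge c(\log m)^{-3/4}\quad\text{with high probability},$$
*and*
$$\mathbb E\,\mathsf{dist}(f,\mathcal S_m)\le C\Big(\frac{\log d}{\log m}\Big)^{3/4}.$$

In particular, most ReLU networks with two hidden layers require $e^{\Omega(d)}$ shallow units for accuracy $cd^{-3/4}$.

*Proof.* We build a test function that correlates with $f$ but with no small shallow network.

*Step 1: the test function.* Put $t^2=C_1\log m$, with $C_1$ chosen below. For small $c$ we have $t^2\le d$. Let $\nu$ be a smooth probability density supported in $[1,2]$, and set
$$u_0(s)=\int\nu(\omega)\cos(\omega s)\,d\omega,\qquad u(s)=\sqrt t\,u_0(ts),\qquad F=\sum_ia_iu(z_i),$$
where $a=W^{L+1}$ and $z=z^L$. The function $u_0$ is Schwartz, and
$$\int_0^\infty su_0(s)\,ds=-\int\nu(\omega)\omega^{-2}\,d\omega<0.$$

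For independent $x,x'$, the pair $(z_i(x),z_i(x'))$ is Gaussian given the inputs and the earlier layers. By (1), its covariance lies in a fixed compact set of positive definite matrices, except with probability $Ce^{-cd}$. For such a covariance, the density is bounded and $|\mathbb E\,u(z_i(x))u(z_i(x'))|\le te^{-ct^2}$. Hence the numbers $C_{ij}=\mathbb E_x\sigma(z_i)u(z_j)$ satisfy
$$\mathbb EC_{ij}^2\le Cte^{-ct^2}\quad(i\ne j),\qquad\mathbb EC_{ii}^2\le C\Big(\int|\sigma u|\Big)^2+Ce^{-cd}\le Ct^{-3}.$$

For a centred Gaussian $\xi$ with variance in $[1/2,2]$ and large $t$, the substitution $s=t\xi$ gives $\mathbb E\sigma(\xi)u(\xi)\le-ct^{-3/2}$. By (1), with high probability the same bound holds for the mean of $C_{ii}$ given the earlier layers.

Now $\langle f,F\rangle=\sum_{i,j}a_ia_jC_{ij}$. The off-diagonal part has second moment at most $2\mathbb EC_{12}^2$. The diagonal terms are conditionally independent, with expected total variance $O(t^{-3}/d)$. Chebyshev's inequality gives the first of the following high-probability bounds:
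$$\langle f,F\rangle\le-ct^{-3/2},\qquad\|F\|\le C.\tag{12}$$
The second follows from the same calculation with $u$ in place of $\sigma$, since $\int u^2=O(1)$.

*Step 2: a rank bound.* For $v\in L^2(\gamma)$, let $\mathcal K_v$ be the operator on $L^2(\gamma)$ with kernel $v((x+y)/\sqrt2)$. The map $v\mapsto\mathcal K_v$ is an isometry into the Hilbert–Schmidt operators.

Take independent $x_1,x_2,y_1,y_2\sim\gamma$ and put
$$\Delta=\sum_{j,n=1}^2(-1)^{j+n}h^{L-1}\big((x_j+y_n)/\sqrt2\big).$$
By (1), $|\Delta|^2/d$ concentrates at $4(\Phi(1)-2\Phi(1/2)+\Phi(0))$, where $\Phi=\varphi^{\circ(L-1)}$. This number is positive, because $\Phi$ is strictly convex for $L\ge2$.

Let $v=\exp(\mathrm i\omega tz_i)$ with $\omega\in[1,2]$. Averaging over row $i$ of $W^L$ gives
$$\mathbb E\|\mathcal K_v\|_{\rm op}^4\le\mathbb E\operatorname{tr}(\mathcal K_v\mathcal K_v^*)^2=\mathbb E\exp\big(-\omega^2t^2|\Delta|^2/2d\big)\le Ce^{-ct^2}.$$
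So $\mathbb E\|\mathcal K_F\|_{\rm op}\le C\sqrt{dt}\,e^{-ct^2}$. For large $C_1$, we get $\|\mathcal K_F\|_{\rm op}\le m^{-6}$ with high probability.

Let $g\in\mathcal S_m$ and $R=d^5$. Then $\Pi_{\le R}g$ is a sum of $m$ ridge polynomials of degree at most $R$. Its operator has rank at most $m(R+1)\le m^6$, so
$$|\langle F,\Pi_{\le R}g\rangle|\le m^{-3}\|g\|.$$
Also, $F$ is $Ct^{3/2}$-Lipschitz, so $\|\Pi_{>R}F\|\le Ct^{3/2}/\sqrt R\le Cd^{-7/4}$.

With high probability, every $g$ with $\|f-g\|\le1$ has $\|g\|\le\log d$. For these $g$, we conclude that $|\langle F,g\rangle|=o(t^{-3/2})$. By (12), $\|f-g\|\ge ct^{-3/2}$.

*Step 3: the upper bound.* Let $r=\lfloor\log m/\log(d+1)\rfloor$. Polynomials of degree at most $r$ form a space of dimension at most $m$ that is spanned by ridge functions. They therefore lie in $\mathcal S_m$.

Let $x,x'$ have correlation $1-1/r$. Let $y^l$ and $\tilde y^l$ be the derivatives of $h^l$ at $x$ and $x'$ in one independent standard Gaussian direction. Let $\alpha$ be the angle between $h^{l-1}(x)$ and $h^{l-1}(x')$, taken to be $\pi$ if either vanishes.

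A row $w$ of $W^l$ separates these two vectors with probability at most $\alpha/\pi$. This event depends only on the direction of the projection of $w$ onto their plane. Conditionally on it, $w\cdot y^{l-1}$ therefore has second moment at most $2|y^{l-1}|^2/d$. It follows that
$$\mathbb E|y^l-\tilde y^l|^2\le4\,\mathbb E|y^{l-1}-\tilde y^{l-1}|^2+C\,\mathbb E\big[\alpha|y^{l-1}|^2\big].$$
Since $\alpha\le\pi|h^{l-1}(x)-h^{l-1}(x')|/|h^{l-1}(x)|$, (1) and the operator norm bounds show that the last term is $O(d/\sqrt r)$. Hence
$$\frac C{\sqrt r}\ge\mathbb E|\nabla f(x)-\nabla f(x')|^2=2\sum_{j\ge1}j\big(1-(1-1/r)^{j-1}\big)\mathbb E\|\Pi_jf\|^2\ge r\,\mathbb E\|\Pi_{>r}f\|^2.$$
This proves the upper bound. $\square$

## 5 The effective depth of a random network

By Theorem 1, the fraction of the variance of $f$ that $\ell$ hidden layers must miss tends to
$$e(L,\ell)=\mathbb P(D_L\ge2\ell\mid Z_L>0).$$
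We now let $L$ grow, after the limit $d\to\infty$. Put $\chi=\varphi'(1)=\mathbb E\sigma'(\xi)^2$. The ordered phase is $\chi<1$ and the chaotic phase is $\chi>1$. The ReLU has $\chi=1$.

Say that the *effective depth* is $\ell^*(L)$ if, for every $\epsilon>0$, as $L\to\infty$,
$$e(L,\ell)\to1\ \text{ for }\ell\le(1-\epsilon)\ell^*(L),\qquad e(L,\ell)\to0\ \text{ for }\ell\ge(1+\epsilon)\ell^*(L).$$

**Theorem 4.** *(a) If $\chi<1$, then $\sup_Le(L,\ell)\to0$ as $\ell\to\infty$.*

*(b) For the ReLU, the effective depth is $\theta_0\log L$, where*
$$\theta_0=\min_{t>0}\frac{3e^t-1}{t}=7.08\ldots$$

*(c) If $\chi>1$, put $\kappa=\varphi'(\lim_l\rho_l)$. The effective depth is $\theta L$, where*
$$\theta=\inf_{t>0}\frac{\log(\kappa+(\chi-\kappa)e^t)}{t}\in(0,1].$$

*(d) In cases (b) and (c), $\mathbb P(\operatorname{rk}_q(\tau_L)>\ell\mid Z_L>0)\to1$ for all fixed $q$ and $\ell$.*

*Proof.* For (a), use $D_L\le Z_L$ and Yaglom's theorem: in a subcritical process, the law of $Z_L$ given $Z_L>0$ converges to a probability distribution (Athreya and Ney, 1972).

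For the rest, condition on $Z_L>0$. The reduced tree is then a branching process in which a vertex of height $l$ has $j\ge1$ children with probability
$$\mu_l(j)=\frac{\varphi^{(j)}(\rho_{l-1})(1-\rho_{l-1})^j}{j!\,(1-\rho_l)}.$$
Call a vertex *branching* if it has at least two children. Let $\Lambda_L$ be the largest number of branching vertices on a line from the root to a leaf.

Clearly $D_L\le2\Lambda_L$. Conversely, $D_L$ is at least the sum of the values of $\Lambda$ in two subtrees below the highest branching vertex. The estimates of $\mu_l(1)$ below show that, in probability, this vertex has height $L^{1-o(1)}$ in (b) and $L-O(1)$ in (c). So it suffices to prove $\Lambda_L/\log L\to\theta_0$ in (b) and $\Lambda_L/L\to\theta$ in (c).

Put $\kappa_l=\varphi'(\rho_{l-1})$. Summing over lines of descent gives, for $t>0$,
$$\mathbb E\big[e^{t\Lambda_L}\mid Z_L>0\big]\le\frac1{1-\rho_L}\prod_{l=1}^L\big(\kappa_l+(\chi-\kappa_l)e^t\big).\tag{13}$$
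Here $\chi$ is the expected number of children, and $\kappa_l$ is the expected number of children whose siblings all die out.

For lower bounds we use the Hammersley–Kingman–Biggins theorem (Biggins, 1976). Consider a supercritical branching random walk without extinction, for which $m(t)=\mathbb E\sum_{\text{children}}e^{t\cdot\text{displacement}}$ is finite for all $t>0$. The theorem states that the maximum in generation $n$, divided by $n$, converges almost surely to $\inf_{t>0}t^{-1}\log m(t)$.

*(c)* Here $1-\rho_L$ is bounded below, and both $\kappa_l$ and $\mu_l(1)$ tend to $\kappa<1$. Markov's inequality and (13) give the upper bound. The individuals with infinite lines of descent form a Galton–Watson tree with offspring law $\lim_l\mu_l$. This law has mean $\chi$ and mass $\kappa$ at $1$. Give displacement $1$ to the children of branching vertices and $0$ to the others. Then $m(t)=\kappa+(\chi-\kappa)e^t$. Survival forever has conditional probability tending to one, so the lower bound follows.

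*(b)* For the ReLU,
$$\varphi(\cos\alpha)=\cos\alpha+\frac{\sin\alpha-\alpha\cos\alpha}\pi,\qquad\varphi'(\cos\alpha)=1-\frac\alpha\pi,\qquad\varphi''(s)=\frac1{\pi\sqrt{1-s^2}}.$$
Write $\rho_l=\cos\alpha_l$. Then $\alpha_l\to0$ and $\alpha_{l+1}=\alpha_l-\alpha_l^2/(3\pi)+O(\alpha_l^3)$, so $\alpha_l\sim3\pi/l$. Consequently
$$1-\rho_l\sim\frac{9\pi^2}{2l^2},\qquad1-\kappa_l\sim\frac3l,\qquad1-\mu_l(1)\sim\frac1l,\qquad\mu_l(j)\sim\frac{c_j}l\quad(j\ge2).$$
Here $c_j=2\big|\binom{3/2}{j}\big|$, so $\sum_{j\ge2}c_j=1$ and $\sum_{j\ge2}jc_j=3$. The right side of (13) is $L^{3e^t-1+o(1)}$, which gives the upper bound.

For the lower bound we pass to logarithmic time, as in the theory of reduced critical processes (Fleischmann and Siegmund-Schultze, 1977). Fix a small $\eta>0$ and cut the heights into blocks $(e^{n\eta},e^{(n+1)\eta}]$. Consider an individual at the top of a block. As $n\to\infty$, the probability that its first branching occurs within the block and has $j$ children tends to $(1-e^{-\eta})c_j$. This exceeds $b_j=\eta(1-\eta)c_j$.

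Above a fixed height, we can therefore prune the tree at random to obtain the following walk. For $2\le j\le1/\eta$, with probability $b_j$ an individual leaves $j$ descendants at the bottom of the block, each credited with one branching. Otherwise it leaves one descendant with no credit. The walk runs for $\eta^{-1}\log L-O(1)$ steps and has
$$m_\eta(t)=1+\sum_{2\le j\le1/\eta}b_j(je^t-1).$$

As $\eta\to0$, the convex functions $\eta^{-1}\log m_\eta(t)$ converge locally uniformly to $3e^t-1$. If $0<b<\theta_0$, then $3e^t-1-bt$ is positive on $[0,\infty)$ and tends to infinity. By convexity, $\eta^{-1}\log m_\eta(t)\ge bt$ for all $t\ge0$ once $\eta$ is small. Thus $\Lambda_L\ge(b-o(1))\log L$ in probability.

*(d)* In both cases $\sum_l\mu_l(j)=\infty$ for some $j\ge q$. Follow first children from the root. For any fixed $l_0$, with probability tending to one this line meets a vertex above height $l_0$ with at least $q$ children. The subtrees of the first such vertex are independent reduced trees of height at least $l_0$. Induction on the rank, with $l_0$ arbitrarily large, proves the claim. $\square$

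## 6 Discussion

Theorems 2 and 4(d) give a precise form of the claim of Bengio and LeCun. Fix any depth $\ell$ and any polynomial bound on widths and weights. Then most sufficiently deep ReLU or chaotic networks have almost all of their variance out of reach of smooth $\ell$-layer networks with controlled pre-activations. In the ordered phase the conclusion fails, since by Theorem 4(a) a bounded number of layers recovers almost all of the variance.

The relevant feature of a compositional function is the diameter of its tree. Layers in which a component does not branch can be merged, and its root can be moved to the centre. Theorem 1 says that, for random weights, no further saving is possible. For the ReLU these two operations reduce the depth from $L$ to about $7.08\log L$. If the ReLU is centred and renormalized, then $\chi=\pi/(\pi-1)$ and $\kappa=\chi/2$, and the effective depth becomes about $0.91L$.

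The results have three limits. Theorems 1 and 2 allow ReLU targets, but the approximating networks must be smooth and satisfy the stated bounds. Unrestricted networks are covered only for one hidden layer. Theorem 4 takes the dimension to infinity before the depth. Finally, the targets have random weights, and we do not know whether trained networks obey a similar law.

## References

- Athreya, K. and Ney, P. (1972). *Branching Processes*. Springer.
- Bengio, Y. and LeCun, Y. (2007). Scaling learning algorithms towards AI. In *Large-Scale Kernel Machines*. MIT Press.
- Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* 8.
- Bortolotto, C., Ganacim, F. and Oliveira, R. I. (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
- Bruna, J. (2026). The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.
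- Daniely, A. (2017). Depth separation for neural networks. *COLT*.
- Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Daniely, A., Srebro, N. and Vardi, G. (2023). Most neural networks are almost learnable. arXiv:2305.16508.
- Di Lillo, S., Marinucci, D., Salvi, M. and Vigogna, S. (2024). Spectral complexity of deep neural networks. arXiv:2405.09541.
- Dogariu, E. and Bruna, J. (2026). Barron optimal transport I: generative modeling. arXiv:2610.10875.
- Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
- Fleischmann, K. and Siegmund-Schultze, R. (1977). The structure of reduced critical Galton–Watson processes. *Math. Nachr.* 79.
- Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. Preprint.
- Liang, T. and Tran-Bach, H. (2020). Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.
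- Mhaskar, H., Liao, Q. and Poggio, T. (2016). Learning functions: when is deep better than shallow. arXiv:1603.00988.
- Mingo, J. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.
- Parkinson, S., Ongie, G., Willett, R., Shamir, O. and Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J. and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Ren, Y., Wang, Z. and Lee, J. D. (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
- Safran, I. (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
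- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Vardi, G. and Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
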